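# Exponential-Weights Policy Optimization Needs Its $\sqrt S$ Bonus

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic policy optimization combines a mirror-descent actor with a critic that subtracts an exploration bonus. In episodic tabular MDPs, the standard algorithm POMD (Shani et al., 2020) uses a bonus $\sqrt S$ times larger than value-based methods need, and has regret $\tilde O(\sqrt{S^2AH^4K})$. Here $S$, $A$, $H$ and $K$ are the numbers of states, actions, steps and episodes. Wu et al. (2022) removed the extra $\sqrt S$ by changing both the actor and the bonus, which leaves open whether a change is necessary. We show that it is. With the Hoeffding bonus of UCBVI, POMD has regret at least $K$ on a stochastic MDP whose size and horizon are polylogarithmic in $K$. For long horizons the threshold is sharp: a bonus $\beta/\sqrt n$ must have $\beta=\tilde\Omega(H\sqrt S)$, and POMD has worst-case regret $\tilde\Omega(\sqrt{S^2AH^4K})$ for every $\beta\ge1$. In contrast, the Euclidean actor of Wu et al. has polynomial sample complexity with the Hoeffding bonus.

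## 1 Introduction

Policy-based and value-based methods in Reinforcement Learning (RL) explore by the same device: they lower the estimated cost of an action that has been tried only $n$ times. For the value-based algorithm UCBVI, a bonus $\tilde O(H/\sqrt n)$ is enough (Azar et al., 2017). The policy-based algorithm POMD replaces the greedy step by exponential weights and uses the bonus $\tilde O(H\sqrt{S/n})$ (Shani et al., 2020).

Wu et al. (2022) identified why the value-based proof does not carry over. The critic evaluates the current policy, so it need not be optimistic for $V^*$, and it may be unstable. Their algorithm RPO-SAT replaces the KL regularizer by a Euclidean one and adds a bonus that measures the critic's distance from a reference value. Its leading regret terms are $\tilde O(\sqrt{SAH^3K}+\sqrt{AH^4K})$.

Their discussion shows that one proof breaks down. It leaves open the simplest possible improvement of their result, which is to keep POMD, shrink its bonus, and find a better proof. There are reasons to expect this to work. With exact $Q$-functions, exponential weights converges at a rate independent of $S$ (Agarwal et al., 2021). With the Hoeffding bonus, the empirical model is optimistic for the optimal policy in every episode, with high probability. In this work we show that the combination nevertheless fails to learn.

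### 1.1 Main Contributions

**Results:**

- We construct a stochastic tabular MDP on which POMD with a small count-based bonus has regret linear in $K$, up to logarithms (Theorem 3.2). For the Hoeffding bonus, the number of episodes needed is exponential in a power of the size of the MDP (Corollary 3.3).
- When $H$ is at least a fixed power of $S$, the bound $\tilde O(\sqrt{S^2AH^4K})$ for POMD cannot be improved by rescaling its bonus (Theorem 3.4).
- With the same critic and the Hoeffding bonus, the Euclidean actor has sublinear regret on every MDP (Theorem 3.5). The choice of regularizer therefore separates polynomial from exponential sample complexity.

**Analytical innovations:**

- We identify a *double counting* effect. A changing empirical kernel can charge the same downstream cost twice, and the error compounds across steps.
- We build components inside a fixed MDP that make the learner collect its samples at prescribed times. They allow a single visit to change a later value estimate by order $H$.

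### 1.2 Related Work

Optimistic policy optimization was introduced by Cai et al. (2020) and Shani et al. (2020). Since Wu et al. (2022), several policy-based algorithms have reached the $\sqrt S$ rate, even with adversarial costs. The closest is that of Tiapkin et al. (2025). It allows exponential weights with a Hoeffding bonus, restarts all policies whenever a count doubles, and has regret $\tilde O(\sqrt{SAH^7K})$. Schlisselberg et al. (2026) also restart, and improve the dependence on $H$. Kulkarni et al. (2026) and Levy et al. (2026) handle bandit feedback with redesigned algorithms. These are upper bounds for modified methods. We are not aware of an earlier example in which POMD fails with a bonus that is valid for UCBVI.

Our construction borrows two ideas. The first is that exponential weights does not forget. This was used to separate it from gradient descent in games by Cai et al. (2024) and Anagnostides et al. (2026); see also Panageas et al. (2023). The second is a chain with geometrically growing delays, as in the lower bound for softmax policy gradient of Li et al. (2021). Those works use exact gradients, whereas our failure is caused by the estimation of transitions. Over-exploration, which gives the easy half of Theorem 3.4, also underlies the lower bound for optimistic algorithms of Simchowitz and Jamieson (2019).

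## 2 Preliminaries

We consider an episodic MDP with $S$ states, horizon $H$, a fixed initial state $s_1$, transitions $P_h$, and costs in $[0,1]$ with means $c_h$. A *node* is a pair $(h,s)$. Each node has its own set of at most $A$ actions. A *row* is a node together with one of its actions.

Let $V_h^\pi$ be the expected cost-to-go of a policy $\pi$, and let $V_h^*=\min_\pi V_h^\pi$. A learner that plays $\pi^k$ in episode $k$ has
$$\operatorname{Regret}(K)=\sum_{k=1}^K\big(V_1^{\pi^k}(s_1)-V_1^*(s_1)\big).$$

**Notations and Definitions.** The count $n_h^k(s,a)$ and the empirical model $\bar c_h^k,\bar P_h^k$ use the episodes before $k$. We drop $h$ and $s$ when the node is clear. For real $t$, the *cumulative estimate* of an action is
$$U^t(a)=\sum_{k\le t}Q^k(a).$$
An interval of episodes consists of the integers in it. We write $L=\lceil\log_2K\rceil$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $o(1)$ tends to zero as $K\to\infty$, uniformly in all other parameters.

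## 3 POMD with a Count-Based Bonus

Algorithm 1 is the algorithm of Shani et al. (2020) for stochastic MDPs, with the bonus left as a parameter.

> **Algorithm 1: POMD$(b,\eta)$.** Start from the uniform policy. In episode $k$:
>
> 1. Play $\pi^k$.
> 2. For $h=H,\dots,1$, set $Q_h^k(s,a)=0$ on unvisited rows. On the other rows set
> $$Q_h^k(s,a)=\max\big\{\bar c_h^k(s,a)+\bar P_h^k(\cdot\mid s,a)V_{h+1}^k-b(n_h^k(s,a)),\,0\big\}.$$
> Set $V_h^k(s)=\langle Q_h^k(s,\cdot),\pi_h^k(\cdot\mid s)\rangle$.
> 3. Set $\pi_h^{k+1}(a\mid s)\propto\pi_h^k(a\mid s)\exp(-\eta Q_h^k(s,a))$.

Shani et al. prove regret $\tilde O(\sqrt{S^2AH^4K})$ for $b(n)=\tilde\Theta(H\sqrt{S/n})$ and the step size
$$\eta_{\rm std}=\sqrt{2\ln A/(H^2K)}.$$

**Definition 3.1.** A bonus $b:[1,\infty)\to(0,\infty)$ is *regular* if
$$\frac n{n'}\le\frac{b(n')}{b(n)}\le\sqrt{\frac n{n'}}\qquad\text{for all }n\le n'.\tag{1}$$

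Every nonzero bonus $\beta/\sqrt n+\beta'/n$ with $\beta,\beta'\ge0$ is regular. We now state the main result.

**Theorem 3.2 (Linear regret).** Let $K$ be sufficiently large and let $b$ be regular. Let $\lambda\ge1$ satisfy $1\le b(\lambda)\le H/3$, and put $m=\lceil\lambda L^8\rceil$. Suppose that
$$S\ge\lambda L^{10},\qquad A\ge3,\qquad H\ge m^{60},\qquad 0<\eta\le H^{-4}.$$
Then there is an MDP with deterministic costs on which POMD$(b,\eta)$ satisfies, with probability $1-o(1)$,
$$\operatorname{Regret}(K)\ge\frac{b(\lambda)}{4m^{13}}\,K.$$

For long horizons, a successful regular bonus must therefore stay above $H/3$ for the first $S/L^{10}$ visits. The bonuses of both POMD and RPO-SAT exceed $H$ for the first $S$ visits.

For $b(n)=\beta/\sqrt n$ with $\beta\ge H$, take $\lambda=9\beta^2/H^2$, so that $b(\lambda)=H/3$. This gives the following.

**Corollary 3.3 (The Hoeffding bonus fails).** Let $A=3$, $S\ge L^{15}$ and $L^{800}\le H\le K^{1/7}$. Let $b(n)=\beta/\sqrt n$ with $H\le\beta\le HL^2$. On some MDP, POMD$(b,\eta_{\rm std})$ has $\operatorname{Regret}(K)\ge K$ with probability $1-o(1)$.

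A larger bonus avoids this failure but explores too much.

**Theorem 3.4 (No rescaling helps).** Let $K$ be sufficiently large, $A\ge3$, $S\ge L^{10}$, $H\ge S^{60}$ and $K\ge A^2H^8$. For every $\beta\ge1$ there is an MDP on which POMD$(\beta/\sqrt n,\eta_{\rm std})$ has
$$\mathbb E\operatorname{Regret}(K)=\Omega\big(\sqrt{S^2AH^4K}\,/\,L^5\big).$$

The actor of RPO-SAT does not suffer the failure in Corollary 3.3.

**Theorem 3.5 (The Euclidean actor).** Let $b(n)=H\sqrt{\ln(SAHK)/n}$. Replace step 3 of Algorithm 1, at each node, by
$$\pi^{k+1}=\operatorname*{argmin}_\pi\ \eta_k\langle Q^k,\pi-\pi^k\rangle+\|\pi-\pi^k\|_2^2,\qquad\eta_k=1/\sqrt{AH^2k}.$$
Then $\mathbb E\operatorname{Regret}(K)=\tilde O(SA^{3/4}H^{5/2}K^{3/4})$ on every MDP.

**Scope.** The lower bounds concern exponential weights with a constant step size and a bonus that depends only on the count. They are not lower bounds for RPO-SAT. The hard instances depend on $K$, $\eta$ and $b$, and their action sets vary with the node. The exponents are large and we have not optimized them.

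## 4 Technique Overview

**Holding and Releasing Cost.** Under exponential weights, the sum $\sum_{k\le t}V^k$ at a node tracks $\min_aU^t(a)$. Suppose the optimal action has accumulated estimated cost $E$, while another action looks free because of its bonus. The node then reports value close to zero, and we say that it *holds* the cost $E$. Once the other actions are found to be expensive, the actor keeps playing them until their cumulative estimates reach $E$. During this period the node *releases* the cost: its values sum to about $E$.

**Double Counting.** Let a hub move uniformly to one of $m$ leaves, each holding $E$. Under a fixed kernel, the hub's values would sum to about $E$, whenever the leaves release.

Now let the hub have only $n\ll m$ samples, and suppose the sampled leaves release first. They carry all the empirical mass, so the hub is charged $E$. Then give the hub many more samples and let the other leaves release. They now carry almost all the mass, so the hub is charged $E$ again.

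The first charge survives only if $b(n)$ is small for some $n\ll m$. This is the source of the threshold $\beta\approx H\sqrt S$.

**Forward Amplification.** The hub serves as the downstream node for the next set of leaves. In $O(\log K)$ stages, an ordinary optimization error is amplified to an error nearly linear in $K$. All of it is charged to a route whose optimal cost is zero. The actor therefore keeps choosing a suboptimal exit.

**Marking a Leaf with One Visit.** One visit changes an estimate very little, yet it must decide when a leaf releases. Each leaf has two expensive actions, *slow* and *fast*. The actor first samples each of them exactly until its estimate becomes positive. A later visit from the hub plays *slow* once more, and the small increase accumulates to $E$ over time. A short burst of visits then exposes *fast*. Marked leaves have no cheap action left and release at once. Unmarked leaves continue to hold through *slow*.

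## 5 Proof Sketch of Theorem 3.2

This section gives the full construction and derives the theorem from six lemmas. Their proofs are in Appendices A and B.

Put $C=b(\lambda)$. Divide the costs and the bonus by $C$, and multiply $\eta$ by $C$. This does not change the policies. We use these units here and in Appendices A and B, so that $\eta\le H^{-3}$ and
$$\lambda/n\le b(n)\le\sqrt{\lambda/n}\qquad(n\ge\lambda).\tag{2}$$

### 5.1 The Hard Instance

Set
$$N=\lambda L^6,\quad n_{\rm s}=\lceil\lambda L^4\rceil,\quad n_{\rm f}=\lceil16\lambda\rceil,\quad n_{\rm w}=m^{50},$$
$$\epsilon=m^{-3},\quad\omega=m^{-4},\quad\Delta=m^{-13},\quad M=m^{11},$$
$$E_j=(3/2)^jM/\eta,\qquad T_j=mE_j,\qquad I_j=(T_j,\,T_j+10E_j].$$
Let $J\ge0$ be the least integer with $T_J\ge K$. Then $J\le2L$.

**Basic components.**

- A *sink* $\bot_c$, for $c\in[0,1]$, is an absorbing state with one action. It charges total cost $c$, spread evenly over the last $\lfloor H/2\rfloor$ steps. All other costs are zero. Since $C\le H/3$, each cost is at most one in the original units.
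- A *wire* is a state with one action that stays in place until it delivers the episode to a given target. It can deliver to a random target by leaving with the appropriate conditional probability at each step.
- A *ladder* is a sequence of nodes at consecutive steps. Each has the actions *down*, which leads to the next node, and *exit*.
- For an integer $n\ge16\lambda$, let $d(n)=\lfloor0.9/b(n)\rfloor$ and $\theta(n)=d(n)b(n)$. By (2),
$$0.65\le\theta(n)\le0.9,\qquad0.65\sqrt{n/\lambda}\le d(n)\le n.$$
An action is a *fuse with capacity $n$ and offset $e$* if it starts a private deterministic path of $d(n)$ rows, including its own, into $\bot_{\theta(n)+e}$.

There is one special wire $F$. With $d_F=d(m^{36})\ge m^{17}$, it runs from step $3$ to step $3d_F$ and then moves to $\bot_1$.

**The main line.** Starting at step 2, place the following parts in order.

1. The *lock* is a ladder of $3L$ nodes whose exits lead to $\bot_\Delta$.
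2. The *guard* has two actions. *Exit* leads to $\bot_\Delta$. *Enter* draws $j$ uniformly from $\{0,\dots,J\}$ and leads to the node $x_j$ along a private wire.
3. For $j=J,\dots,1$, *stage $j$* consists of a hub, $m$ leaves and a gate.
   - The *hub* $x_j$ has one action, which leads to a uniformly random leaf.
   - Each *leaf* has three actions. *Slow* is a fuse with capacity $n_{\rm s}$ and offset $\epsilon$. *Fast* is a fuse with capacity $n_{\rm f}$ and offset $100\epsilon$. *Down* leads to the gate.
   - The *gate* is a ladder of $L$ nodes whose exits lead to $F$. Its last *down* leads to $x_{j-1}$.
4. The *seed* is a ladder of $3M$ nodes, beginning with $x_0$, whose exits lead to $F$. Its last *down* leads to $\bot_0$.

The main line ends before step $m^{12}<d_F$. The guard's wires have length $O(L^2)$.

**The controls.** These nodes are at step 2, and each is entered from $s_1$ with a small probability. Let $\mathcal P$ consist of the guard, all leaves and all gate nodes, so that $|\mathcal P|\le3Lm$.

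- The *valve* is entered with probability $4|\mathcal P|N/T_0=O(m^2/(LT_0))$. Its action *stop* leads to $\bot_0$. Its action *pass* leads with equal probabilities to $F$ or to a wire that delivers to a uniform node of $\mathcal P$.
- The *feed* is a wire entered with probability $3m^{34}/T_0$. It delivers to a uniform seed node.
- A *timer* with time $T$ and rate $r$ is entered with probability $p=(1-\omega)n_{\rm w}/T$. Its action *wait* is a fuse with capacity $n_{\rm w}$ and offset $0$. Its action *go* leads to $\bot_{\omega^2}$, except that with probability $r/p$ it *fires* and sends the episode along a private wire to a target.

We use the following $3J+1$ timers. The last three types, with $1\le j\le J$, are the *stage timers*.

| Timer | Time $T$ | Rate $r$ | Target |
|---|---|---|---|
| start | $T_0$ | $Lm^{39}/T_0$ | $F$ at step 3 |
| mark $j$ | $1.1\,T_{j-1}$ | $LN/(0.4\,T_{j-1})$ | $x_j$ |
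| release $j$ | $T_j$ | $m\lambda L^2/E_{j-1}$ | uniform leaf of stage $j$ |
| refresh $j$ | $T_j+3E_{j-1}$ | $m\lambda L^6/E_{j-1}$ | $x_j$ |

Every timer has $r/p\le2Lm^{-11}$, and every stage timer has $rT\le m^3$. The entry probabilities of all controls sum to at most $m^{39}\eta=o(1)$.

**The initial state.** The state $s_1$ has one action. It leads to the lock with probability $1/2$, to each of the seven sinks used above with probability $1/28$, and to the controls as specified. The remaining probability goes to $\bot_0$.

At most $5Lm\le S$ states are needed at any step, and the others are left unreachable. Every episode enters a sink before step $m^{51}<H/2$. Every trajectory costs at most $1$, so $0\le Q^k,V^k\le1$.

### 5.2 How to Prove Linear Regret

The first lemma is deterministic.

**Lemma 5.1 (Lock).** For $k\le2T_0$, an episode that enters the lock reaches the guard with probability at most $K^{-2}$.

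In the remaining lemmas we assume $T_0<K$. We let the algorithm run for $4K$ episodes, and work on the event $\mathcal G$ of Appendix A, which has probability $1-o(1)$.

**Lemma 5.2 (Timers).** Every timer, with its time $T$, satisfies
$$\sum_{k\le T}\pi^k(\mathit{go})+\sum_{T<k\le2T}\pi^k(\mathit{wait})=O(\omega T).$$
No stage timer fires in an episode $k\le T$.

**Lemma 5.3 (Setup).**

(a) For $k\le T_0$, we have $Q^k=0$ on every seed row.

(b) By time $T_0$, every leaf has played *slow* exactly $n_{\rm s}$ times and *fast* exactly $n_{\rm f}$ times. Every hub has at most $4N$ samples. The row *enter*, every gate row and every leaf's *down* row have at least $N/4$ samples. Every seed row has at least $m^{23}/4$ samples.

(c) For $k>(1+m^{-3})T_0$, we have $V^k\ge1-o(1)$ at every node of $F$. The action *pass* is not played after $T_0$.

We prove the following statement by induction on $j$:
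$$\sum_{k\in I_j}V^k(x_j)\ge E_j.\tag{$\mathrm H_j$}$$

**Lemma 5.4 (Seed).** $(\mathrm H_0)$ holds.

**Lemma 5.5 (Amplification).** Let $1\le j\le J$. If $(\mathrm H_{j-1})$ holds and *enter* is not played in $(T_0,2T_{j-1}]$, then $(\mathrm H_j)$ holds.

**Lemma 5.6 (Guard).** If $(\mathrm H_j)$ holds, then $\pi^k(\mathit{enter})\le K^{-3}$ for $T_j+10E_j<k\le2T_j$.

*Proof of Theorem 3.2.* Suppose first that $T_0<K$. By Lemmas 5.1 and 5.3(c) and the definition of $\mathcal G$, *enter* is not played in $(T_0,2T_0]$. Lemma 5.4 gives $(\mathrm H_0)$.

Assume $(\mathrm H_{j-1})$, and that *enter* is not played in $(T_0,2T_{j-1}]$. Lemma 5.5 gives $(\mathrm H_j)$. On $\mathcal G$, no action of probability at most $K^{-3}$ is played. Since $T_j+10E_j<2T_{j-1}$, Lemma 5.6 shows that *enter* is not played in $(T_0,2T_j]$. This completes the induction.

Thus every $k\le K$ is covered by Lemma 5.1 or Lemma 5.6. If $T_0\ge K$, Lemma 5.1 alone covers them all. In each episode, the policy therefore leads from the lock to $\bot_\Delta$ with probability at least $1/2$.

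The optimal value at the lock is zero, attained by always playing *down* and *enter*. The lock is entered with probability $1/2$. Each episode thus has regret at least $\Delta/4$, which is $C\Delta/4$ in the original units. ∎

## 6 Conclusion and Future Work

We showed that the factor $\sqrt S$ in the bonus of POMD is necessary for long horizons, and that the Hoeffding bonus can cause linear regret on very small MDPs. The improvement of Wu et al. (2022) therefore cannot be obtained by rescaling the bonus of POMD.

Three questions remain. Does the threshold $H\sqrt S$ persist when $H\le S$? Can exponential weights reach the $\sqrt S$ rate without restarts if one adds a term $\operatorname{poly}(S,H)/n$ to the Hoeffding bonus? Theorem 3.2 does not exclude this. Finally, can the rate $K^{3/4}$ in Theorem 3.5 be improved to $\sqrt K$?

## References

- Agarwal, A., Kakade, S., Lee, J., and Mahajan, G. On the theory of policy gradient methods. *JMLR*, 2021.
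- Anagnostides, I., Panageas, I., Patris, N., and Sandholm, T. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.
- Azar, M. G., Osband, I., and Munos, R. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- Cai, Q., Yang, Z., Jin, C., and Wang, Z. Provably efficient exploration in policy optimization. *ICML*, 2020.
- Cai, Y., Farina, G., Grand-Clément, J., Kroer, C., Lee, C.-W., Luo, H., and Zheng, W. Fast last-iterate convergence of learning in games requires forgetful algorithms. arXiv:2406.10631, 2024.
- Freedman, D. On tail probabilities for martingales. *Annals of Probability*, 1975.
- Kulkarni, A., Nguyen, K., Chang, W., and Dai, Y. Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214, 2026.
- Levy, O., Rosenberg, A., Cohen, A., and Mansour, Y. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.
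- Li, G., Wei, Y., Chi, Y., and Chen, Y. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.
- Panageas, I., Patris, N., Skoulakis, S., and Cevher, V. Exponential lower bounds for fictitious play in potential games. arXiv:2310.02387, 2023.
- Schlisselberg, O., Cohen, A., and Mansour, Y. Improved regret via variance-aware policy optimization in adversarial MDPs. arXiv:2611.17469, 2026.
- Shani, L., Efroni, Y., Rosenberg, A., and Mannor, S. Optimistic policy optimization with bandit feedback. *ICML*, 2020.
- Simchowitz, M. and Jamieson, K. Non-asymptotic gap-dependent regret bounds for tabular MDPs. arXiv:1905.03814, 2019.
- Tiapkin, D., Chzhen, E., and Stoltz, G. Narrowing the gap between adversarial and stochastic MDPs via policy optimization. *AISTATS*, 2025.
- Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs technical report, 2003.
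- Wu, T., Yang, Y., Zhong, H., Wang, L., Du, S. S., and Jiao, J. Nearly optimal policy optimization with stable at any time guarantee. *ICML*, 2022.

## Appendix A. Failure Events

Assume $T_0<K$. Then $H^3\le T_0<K$, and the MDP has at most $K$ reachable rows. Let
$$k_0=H^2m^{19}<T_0,\qquad w=1+6L/(\eta\epsilon).$$

**Definition A.1.** Let $\mathcal G$ be the event that the following hold during the first $4K$ episodes.

**(G1)** Consider any of these events: an episode visits a given node; it uses a given row; it uses a given row and moves to a given successor; it moves from a given hub to a leaf that this hub has sampled before. For any interval of episodes, let $X$ be the number of occurrences, and let $\mu$ be the sum of their probabilities conditional on earlier episodes. Then
$$|X-\mu|=O(\sqrt{L\mu}+L).$$

**(G2)** No action of probability at most $K^{-3}$ is played. No episode $k\le2T_0$ reaches the guard through the lock.

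**(G3)** No control is entered in the first $k_0$ episodes. Entries to the valve up to time $T_0$ are more than $w$ episodes apart. The valve is not entered in $(T_0,(1+2m^{-3})T_0]$.

**(G4)** No stage timer fires in an episode $k$ with $r\sum_{i\le k}\pi^i(\mathit{go})\le L^{-2}$. For every timer, the fraction of its *go* samples that have fired never exceeds $\omega^2$.

**Lemma A.2.** $\Pr(\mathcal G)=1-o(1)$.

*Proof.* Freedman's inequality gives
$$\Pr(|X-\mu|\ge x,\ \mu\le v)\le2\exp\big(-x^2/(2v+2x/3)\big).$$
A union bound over dyadic $v$ and over the $K^{O(1)}$ events and intervals gives (G1).

By Lemma 5.1, (G2) fails with probability at most $4K(3HK^{-3}+K^{-2})$.

Entries to the controls are independent across episodes. The three parts of (G3) fail with probabilities at most $k_0m^{39}\eta\le m^{-2}$, $m^4w/T_0=O(Lm^{-5})$ and $O(1/m)$, respectively.

A timer fires in episode $k$ with conditional probability $r\pi^k(\mathit{go})$. The expected number of firings excluded by (G4) is therefore at most $3J/L^2$.

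Finally, the running means of i.i.d. Bernoulli variables form a reversed martingale. By Doob's inequality, a given timer violates the last condition with probability at most $(r/p)/\omega^2\le2Lm^{-3}$. There are $O(L)$ timers. ∎

We use three consequences of $\mathcal G$ repeatedly.

- We have $X=O(\mu+L)$ and $\mu=O(X+L)$. If either is at least $L^2$, then $X=(1\pm o(1))\mu$.
- If a row has $n$ samples and $nP(s')\ge L^2$, then $\bar P(s')=(1\pm o(1))P(s')$.
- For $k\ge k_0$, every sink row has at least $k/50$ samples. By (2), wherever a sink is entered,
$$c-m^{-9}\le V^k(\bot_c)\le c.\tag{3}$$

The upper bound in (3) holds for all $k$. No fuse or *go* action is played before $k_0$.

## Appendix B. Missing Proofs for Section 5

### B.1 Useful Lemmas

**Lemma B.1 (Exponential weights).** At any node, for any actions $a,a'$,
$$\pi^k(a)\le\exp\big(-\eta(U^{k-1}(a)-U^{k-1}(a'))\big).\tag{4}$$
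Let $\Phi^t=-\eta^{-1}\ln\big(\operatorname{avg}_a e^{-\eta U^t(a)}\big)$, where the average is over the node's actions. For $t\le t'$,
$$\sum_{t<k\le t'}V^k\ \ge\ \Phi^{t'}-\Phi^t\ \ge\ \min_aU^{t'}(a)-\min_aU^t(a)-\frac{\ln3}{\eta}.\tag{5}$$

*Proof.* We have $\pi^k(a)\propto e^{-\eta U^{k-1}(a)}$, which gives (4). By Jensen's inequality,
$$V^k\ge-\eta^{-1}\ln\sum_a\pi^k(a)e^{-\eta Q^k(a)}=\Phi^k-\Phi^{k-1}.$$
There are at most three actions, so $0\le\Phi^t-\min_aU^t(a)\le\eta^{-1}\ln3$. ∎

In particular, an action whose cumulative estimate exceeds another's by $3L/\eta$ has probability at most $K^{-3}$. On $\mathcal G$ it is not played.

**Lemma B.2 (Leaf fuses).** Consider *slow* or *fast*, with capacity $n$, offset $e$ and current count $n'$. Then:

- $Q^k=0$ if $n'<n$;
- $e/2\le Q^k\le e$ if $n'=n$;
- $1/(4n)\le Q^k\le e+(n'-n)/n$ if $n'>n$;
- $Q^k\ge1/2$ if $n'\ge100n$.

*Proof.* The case $n'=0$ holds by definition. Otherwise all rows on the private path have count $n'$. With $\theta=\theta(n)$,
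$$Q^k=\max\big\{V^k(\bot_{\theta+e})-\theta\,b(n')/b(n),\ 0\big\}.$$
Here $2m^{-9}\le e\le1/(4n)$. By (1), the ratio $b(n')/b(n)$ is at least $1+1/(2n)$ if $n'<n$. It lies in $[n/n',\,1-1/(2n+2)]$ if $n'>n$. It is at most $1/10$ if $n'\ge100n$. Now use (3), $0.65\le\theta\le0.9$ and $n\ge16$. ∎

### B.2 Proof of Lemma 5.1

At a lock node, for $k\le2T_0$, we have $\eta U^{k-1}(\mathit{exit})\le2\eta\Delta T_0=2/m$. Hence
$$\pi^k(\mathit{down})\le(1+e^{-2/m})^{-1}\le0.6.$$
The lock is crossed with probability at most $0.6^{3L}\le K^{-2}$. ∎

### B.3 Proof of Lemma 5.2

By (G4), $Q^k(\mathit{go})\le2\omega^2$ always. Once *go* has $m^{17}$ samples, (2) and (3) give
$$Q^k(\mathit{go})\ge(1-\omega^2)(\omega^2-m^{-9})-b(m^{17})\ge\omega^2/2.$$
As in Lemma B.2, $Q^k(\mathit{wait})=0$ while its count is at most $n_{\rm w}$. Once its count is at least $(1+\omega)n_{\rm w}$,
$$Q^k(\mathit{wait})\ge0.65\big(1-(1+\omega)^{-1/2}\big)-m^{-9}\ge\omega/4.$$

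**Before $T$.** By (G1), the timer is entered between $(1-2\omega)n_{\rm w}$ and $n_{\rm w}$ times by time $T$. Thus $U^T(\mathit{wait})=0$.

Until *go* has $m^{17}$ samples, (G1) bounds the sum of its probabilities by $O(m^{17}/p)=O(\omega T)$. Afterwards, (4) bounds them by a geometric sequence with ratio $e^{-\eta\omega^2/2}$. Its sum is $O(1/(\eta\omega^2))=O(\omega T)$, because $\eta T\ge m^{12}$.

This bounds the first sum in the lemma. For a stage timer, $r\cdot O(\omega T)=O(1/m)<L^{-2}$, so (G4) excludes any firing up to $T$.

**After $T$.** By (G1) and the first bound, *go* has been played $O(\omega n_{\rm w})$ times by time $T$. So *wait* has been played $(1-O(\omega))n_{\rm w}$ times.

It takes $O(\omega n_{\rm w})$ further plays for its count to reach $(1+\omega)n_{\rm w}$. By (G1), the probabilities of *wait* from time $T$ until that moment sum to $O(\omega T)$.

Up to time $2T$ we have $U^k(\mathit{go})\le4\omega^2T$. After a further $16\omega T+O(1)$ episodes, $U^k(\mathit{wait})$ exceeds this bound. By (4), the remaining probabilities of *wait* up to $2T$ sum to $O(1/(\eta\omega))=O(\omega T)$. ∎

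### B.4 Proof of Lemma 5.3

Up to time $T_0$, the lock is not crossed and no stage timer fires. Only episodes that come through the valve can reach a hub, leaf or gate. There are at most $m^2$ of them.

By (G1) and Lemma 5.2, the valve, the feed and the start timer together send at most
$$m^2+4m^{34}+O(Lm^{35})<m^{36}$$
episodes to $F$. The last $2d_F$ rows of $F$ are therefore unvisited or have total bonus at least $2\theta(m^{36})>1$. Hence, for $k\le T_0$, $V^k=0$ wherever $F$ can be entered.

**Part (a).** We show by induction on $k\le T_0$ that no leaf fuse exceeds its capacity. Suppose this holds before episode $k$, and evaluate the main line backwards.

All seed rows have $Q^k=0$. If $V^k(x_{j-1})=0$, then the gate rows and the leaves' *down* rows in stage $j$ have $Q^k=0$. By Lemma B.2, each leaf has value at most $100\epsilon$. The hub has at most $m^2$ samples, and $b(m^2)\ge m^{-2}>100\epsilon$. Thus $V^k(x_j)=0$.

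It follows that $Q^k(\mathit{enter})=0$, and that all nodes of $\mathcal P$ have value at most $100\epsilon$. The same comparison with $b(m^2)$ gives $Q^k(\mathit{pass})=0$.

Now suppose episode $k$ visits a leaf with a fuse at capacity. By (G3), the fuse reached capacity more than $w$ episodes earlier. Its cumulative estimate is at least $(w-1)\epsilon/2=3L/\eta$, while that of *down* is zero. So the fuse is not played. This completes the induction and proves (a).

**Part (b).** Up to $T_0$, the policy is uniform at the valve, the gates and the seed. In each episode, the valve therefore delivers to any given node of $\mathcal P$ with probability $N/T_0$. The feed delivers to any given seed node with probability $m^{23}/T_0$.

An action with zero cumulative estimate has probability at least $1/3$. Now (G1) gives the lower bounds on the counts. A fuse below capacity also has zero cumulative estimate, and $n_{\rm s},n_{\rm f}<N/4$. So every leaf fuse reaches its capacity.

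An episode can reach a given hub in three ways: it is delivered to the guard, it is delivered inside the gate just above the hub, or it crosses that whole gate. The total probability is at most
$$\frac1{T_0}\Big(N+N\sum_{i\ge1}2^{-i}+m^22^{-L}\Big)\le\frac{3N}{T_0}.$$
By (G1), the hub has at most $4N$ samples.

**Part (c).** By Lemma 5.2 and (G1), the start timer fires $(1-o(1))Lm^{36}$ times in $(T_0,(1+m^{-3})T_0]$. Each of these episodes traverses all of $F$. Afterwards the total bonus along $F$ is at most $3\sqrt{2/L}$, by (1). With (3), this gives $V^k\ge1-o(1)$ on $F$.

The row *pass* has at least $N$ samples, so its bonus is $o(1)$ and $\bar P^k(F)\ge1/3$. Hence $Q^k(\mathit{pass})\ge1/4$ from then on. At time $(1+2m^{-3})T_0$ we have $\eta U(\mathit{pass})\ge m^9/5$, while $U(\mathit{stop})$ is always zero. So *pass* is not played after that time. By (G3), it is not played between $T_0$ and that time either. ∎

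### B.5 Proof of Lemma 5.4

Let $W_i$ be the sum of $V^k$ over $I_0$ at the $i$-th seed node, and let $W_{3M+1}=0$. By Lemma 5.3(b) and (2), the bonus of a seed row, summed over $I_0$, is at most
$$(10E_0+1)\cdot\frac{2\sqrt{\lambda/m}}{M}=o(1/\eta).$$
At the end of $I_0$, the $i$-th node therefore has $U(\mathit{down})\ge W_{i+1}-o(1/\eta)$. By Lemma 5.3(c), it also has $U(\mathit{exit})\ge9E_0$.

Lemma 5.3(a) gives $\Phi^{T_0}=0$. The first inequality in (5) now yields
$$e^{-\eta W_i}\le\tfrac12e^{-9M}+\tfrac23e^{-\eta W_{i+1}}.$$
Iterating,
$$e^{-\eta W_1}\le\tfrac32e^{-9M}+(2/3)^{3M}\le e^{-M}.$$
Thus $W_1\ge M/\eta=E_0$. ∎

### B.6 Proof of Lemma 5.5

Write $E=E_{j-1}$ and $T=T_j=\frac32mE$. The quantities $\omega T$, $\epsilon T$ and $L/\eta$ are all $o(E)$. We first describe how a leaf releases its cost.

**Lemma B.3 (Release).** Let $y$ be a leaf of stage $j$, let $I=(t,t+3E]$, and let $B$ be a set of actions that contains *down*. Suppose that:

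1. $\min_aU^t(y,a)=o(E)$, and $U^t(y,a)\ge(1-o(1))E$ for every $a\in B$;
2. each episode $k\in I$ visits $y$ with conditional probability at least $\rho z_k$, where $z_k\in[0,1]$ and $\sum_{k\in I}(1-z_k)=o(E)$;
3. each fuse outside $B$ has a capacity $n$ with $n+L=o(\rho E)$.

Then $\sum_{k\in I}V^k(y)\ge(1-o(1))E$.

*Proof.* Suppose first that $\pi^k(B)\ge1/L$ for some $k\in I$. Then some action in $B$ has probability at least $1/(3L)$. By (4),
$$\min_aU^{k-1}(y,a)\ge(1-o(1))E-\eta^{-1}\ln(3L).$$
The claim follows from (5) and $V^k\ge0$.

Otherwise $\pi^k(B)<1/L$ throughout $I$. Call a fuse $a\notin B$ *fresh* while its count is below $100n$. It is fresh on an initial part $I_a$ of $I$, during which it is played at most $100n$ times. By (G1),
$$\sum_{k\in I_a}\pi^k(a)\le\frac{O(n+L)}{\rho}+\sum_{k\in I}(1-z_k)=o(E).$$
A fuse that is no longer fresh has $Q^k\ge1/2$. Therefore $\sum_{k\in I}V^k(y)\ge\frac12(3E-o(E))\ge E$. ∎

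We now prove Lemma 5.5. During $(T_0,T+10E_j]$, neither *pass* nor *enter* is played. The timers of higher stages do not fire, since their times are at least $1.1T$. The feed, the start timer and the timers of lower stages cannot lead to stage $j$. So in this period, only the three timers of stage $j$ send episodes to $x_j$ or its leaves.

**Step 1: every leaf is charged.** By Lemma 5.3(b), each gate row and each leaf's *down* row has bonus at most $2L^{-3}$. The value of a gate node is at least the smaller of its two successors' values, minus this bonus. By Lemma 5.3(c), for $k>(1+m^{-3})T_0$ and every leaf $y$,
$$Q^k(y,\mathit{down})\ge V^k(x_{j-1})-o(1).$$
This covers all but $o(E)$ episodes of $I_{j-1}$. That interval ends before $1.05\,T_{j-1}$, so $(\mathrm H_{j-1})$ gives
$$U^t(y,\mathit{down})\ge(1-o(1))E\qquad(t\ge1.05\,T_{j-1}).\tag{6}$$

**Step 2: the sampled leaves are marked.** Let $I^\circ=(1.1\,T_{j-1},\,T-5n_{\rm s}E]$, and note that $n_{\rm s}E=o(T)$. By Lemma 5.2 and (G1), the hub receives $(1-o(1))LN$ samples in $I^\circ$. Including the at most $4N$ setup samples, it has $(1+o(1))LN$ samples by time $T+3E$.

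Up to that time, each sample repeats an earlier leaf with conditional probability at most $2LN/m\le2/L$. By (G1), there are $O(N)$ repeats.

Call a leaf *marked* if the hub samples it exactly once by time $T+3E$, and does so in $I^\circ$. There are $(1-o(1))LN$ marked leaves.

The visit that marks $y$, say in episode $k$, is its only visit in $(T_0,T]$. Since $k>1.1\,T_0$, Lemmas 5.3(b) and B.2 give
$$U^{k-1}(y,\mathit{slow})\le\epsilon k,\qquad U^{k-1}(y,\mathit{fast})\ge50\epsilon(k-T_0-2)\ge4\epsilon k.$$
By (6), also $U^{k-1}(y,\mathit{down})\ge4\epsilon k$. As $\eta\epsilon k\ge m^9$, the visit plays *slow*.

Afterwards the estimate of *slow* is at least $1/(4n_{\rm s})$, while *fast* stays at capacity until $T$. Every marked leaf therefore has
$$U^T(y,\mathit{slow})\ge E,\qquad U^T(y,\mathit{fast})\le100\epsilon T=o(E).\tag{7}$$

**Step 3: the first release.** Let $I'=(T,T+3E]$. Apply Lemma B.3 to a marked leaf, with
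$$B=\{\mathit{down},\mathit{slow}\},\qquad\rho=\lambda L^2/E,$$
and with $z_k$ the probability of *go* at the release timer. Its hypotheses follow from (6), (7), Lemma 5.2 and $n_{\rm f}+L=o(\lambda L^2)$.

Throughout $I'$, each marked leaf has empirical probability at least $(1-o(1))/(LN)$ at the hub, and the hub's bonus is $o(1)$. Summing over the marked leaves gives
$$\sum_{k\in I'}V^k(x_j)\ge(1-o(1))E.\tag{8}$$

**Step 4: the second release.** At least $m-2LN=(1-o(1))m$ leaves have not been sampled by the hub by time $T+3E$. Let $y$ be one of them. It has no visit in $(T_0,T]$, and by (G1) it has $O(\lambda L^2)$ visits in $I'$.

By Lemma B.2, $Q^k(y,\mathit{slow})$ is at most $\epsilon$ up to time $T$, and at most $\epsilon+O(L^{-2})$ on $I'$. Put $t=T+3E+E/L$. Since $Q^k\le1$,
$$U^t(y,\mathit{slow})=o(E).$$

By Lemma 5.2 and (G1), the refresh timer fires $(1-o(1))m\lambda L^5$ times by time $t$. From then on, every leaf has empirical probability $(1\pm o(1))/m$ at the hub.

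Let $I''=(t,t+3E]$. Apply Lemma B.3 to $y$, with
$$B=\{\mathit{down}\},\qquad\rho=\lambda L^6/E,$$
and with $z_k$ the probability of *go* at the refresh timer. Here $n_{\rm s}+n_{\rm f}+L=o(\lambda L^6)$. Summing over these leaves gives
$$\sum_{k\in I''}V^k(x_j)\ge(1-o(1))E.\tag{9}$$

The intervals $I'$ and $I''$ are disjoint subsets of $I_j$. Adding (8) and (9),
$$\sum_{k\in I_j}V^k(x_j)\ge(2-o(1))E\ge E_j.\qquad∎$$

### B.7 Proof of Lemma 5.6

After $T_0$, the row *enter* has at least $N/4$ samples. By (G1), its branch towards $x_j$ has empirical probability at least $1/(3L)$. The wire to $x_j$ thus has at least $N/(12L)$ samples. It has length $O(L^2)$, so by (2) its total bonus is $O(L^{-1/2})$. Therefore
$$Q^k(\mathit{enter})\ge\frac{V^k(x_j)-o(1)}{3L}-\frac2{L^3}.$$
By $(\mathrm H_j)$, we have $U(\mathit{enter})\ge E_j/(4L)$ from the end of $I_j$ onwards.

Up to time $2T_j$, the guard has $U(\mathit{exit})\le2\Delta T_j=2E_jm^{-12}$. The difference is at least $E_j/(5L)\ge3L/\eta$, and (4) finishes the proof. ∎

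## Appendix C. Proofs of Theorems 3.4 and 3.5

We return to the original units. Both proofs use the following identity, obtained by unrolling $V_h^k=\langle Q_h^k,\pi_h^k\rangle$:
$$V_1^{\pi^k}(s_1)-V_1^k(s_1)=\mathbb E_{\pi^k}\sum_{h=1}^H\big(c_h+P_hV_{h+1}^k-Q_h^k\big)(s_h,a_h).\tag{10}$$
They also use the pigeonhole bound
$$\sum_{k\le K}\sum_{h\le H}\big(n_h^k(s_h^k,a_h^k)\vee1\big)^{-1/2}\le3H\sqrt{SAK}.\tag{11}$$

### C.1 Proof of Theorem 3.4

Let $S'\ge S/2$ be the largest power of two below $S$, and put $\delta=\beta\sqrt{S'A/K}$. Let $\alpha\in(0,1)$ be a small absolute constant, chosen in Case 2.

**Case 1: $\beta\le H\sqrt S/(3L^5)$.** Take $\lambda=\max\{1,9\beta^2/H^2\}$. Then
$$b(\lambda)=\min\{\beta,H/3\},\qquad\lambda L^{10}\le S,\qquad m\le S,\qquad\eta_{\rm std}\le H^{-4}.$$
Theorem 3.2 gives expected regret $\Omega(K/S^{13})$. This is $\Omega(SH^2\sqrt{AK})$, because $\sqrt K\ge AH^4$ and $H\ge S^{60}$.

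**Case 2: $\beta>H\sqrt S/(3L^5)$ and $\delta\le\alpha$.** Here $\beta\ge H/3$. Let $G=\lfloor H/2\rfloor$, and consider the following deterministic MDP.

The root has two actions. *Safe* leads to a single path, which costs $1-\delta$ in each of the last $G$ steps. *Explore* leads through a binary tree to $S'$ disjoint lanes. In each of the last $G$ steps, a lane has $A$ actions, all of which cost $1$ and stay in the lane. All other costs are zero.

Let $Z$ be the number of episodes that play *explore*. Then $\mathbb E\operatorname{Regret}(K)=G\delta\,\mathbb EZ$.

Suppose $Z\le\alpha^2K$. Then some lane has, at each of its last $G$ nodes, an action played at most $\alpha^2K/(S'A)$ times. Such an action is unvisited or has bonus at least $\delta/\alpha$. For all $k\le K$ it satisfies
$$Q^k\le1-\delta/\alpha+V^k(\text{next node}).$$
The earlier rows on the path to this lane satisfy $Q^k\le V^k(\text{next node})$.

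The standard regret bound for exponential weights gives, at each node and for each action $a$,
$$\sum_kV^k\le\sum_kQ^k(a)+\frac{\ln A}{\eta_{\rm std}}+\frac{\eta_{\rm std}H^2K}2=\sum_kQ^k(a)+H\sqrt{2K\ln A}.$$
Apply this along the path. Since $H^2\sqrt{K\ln A}=O(KG\delta)$, on the event $Z\le\alpha^2K$ we get
$$\sum_k\big(G-V_1^k(s_1)\big)\ge KG\delta/\alpha-O(KG\delta).\tag{12}$$

The left side of (12) is always nonnegative. The empirical model is exact on visited rows, so each summand in (10) is at most $3\beta/\sqrt{n\vee1}$. Every policy costs at least $G(1-\delta)$. By (11), the left side of (12) has expectation at most
$$KG\delta+9\beta H\sqrt{SAK}=O(KG\delta).$$
For small enough $\alpha$, Markov's inequality gives $\Pr(Z\le\alpha^2K)\le1/2$. Hence
$$\mathbb E\operatorname{Regret}(K)=\Omega(KG\delta)=\Omega(\beta H\sqrt{SAK})=\Omega(SH^2\sqrt{AK}/L^5).$$

**Case 3: $\delta>\alpha$.** Use one state with two actions, costing $0$ and $\alpha/\sqrt{SA}$ at every step. The bonus is at least $\beta/\sqrt K>\alpha/\sqrt{SA}$. So all estimates are zero and the policy stays uniform. The regret is $\alpha HK/(2\sqrt{SA})$, which is $\Omega(SH^2\sqrt{AK})$. ∎

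### C.2 Proof of Theorem 3.5

We combine the usual sufficient-decrease inequality for projected gradient steps with a bound on the total change of the empirical model. Write $\iota=\ln(SAHK)$ and $\beta=H\sqrt\iota$. At each node define
$$\gamma^k=V^k-\min_aQ^k(a),\qquad g^k=\langle Q^k,\pi^k-\pi^{k+1}\rangle.$$

**Sufficient decrease.** Compare $\pi^{k+1}$ with the policy that moves a fraction $t=\eta_k\gamma^k/4\le1$ of $\pi^k$ to a minimizing action. The definition of the update gives $-\eta_kg^k\le-\eta_kt\gamma^k+2t^2$. Thus
$$g^k\ge\eta_k(\gamma^k)^2/8.\tag{13}$$

**Total improvement.** When the count of a row goes from $n$ to $n+1$, its truncated backup of a fixed function with values in $[0,H-1]$ increases by at most $(H+\beta)/(n+1)$. Let $\rho_k$ be the sum of these bounds over the rows used in episode $k$.

The backups are monotone and are $1$-Lipschitz in the supremum norm. Since $g^k\ge0$, backward induction on $h$ gives $V^{k+1}\le V^k-g^k+\rho_k$ at every node. Hence, at every node,
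$$\sum_{k\le K}g^k\le D:=H+(H+\beta)SAH(1+\ln K)=\tilde O(SAH^2).\tag{14}$$

**The critic against $V^*$.** By Hoeffding's inequality, with probability at least $1-1/(HK)$, every visited row satisfies
$$\bar c_h^k+\bar P_h^kV_{h+1}^*-b(n_h^k)\le Q_h^*\qquad\text{for all }k\le K.$$
On this event, $Q_h^k\le Q_h^*+\max_s(V_{h+1}^k-V_{h+1}^*)_+(s)$ on every row. Therefore
$$V_1^k(s_1)-V_1^*(s_1)\le\sum_h\max_s\gamma_h^k(s).$$
By Cauchy–Schwarz, (13) and (14),
$$\sum_k\big(V_1^k(s_1)-V_1^*(s_1)\big)\le H\sqrt{8KSD/\eta_K}=\tilde O(SA^{3/4}H^{5/2}K^{3/4}).$$

**The critic against $V^{\pi^k}$.** For $n$ samples, Weissman et al. (2003) show that $\Pr(\|\bar P-P\|_1\ge x)\le2^Se^{-nx^2/2}$. Together with Hoeffding's inequality for the costs, this bounds every summand in (10) by $O(H\sqrt{S\iota/(n\vee1)})$, with probability at least $1-1/(HK)$. By (11),
$$\mathbb E\sum_k\big(V_1^{\pi^k}(s_1)-V_1^k(s_1)\big)=\tilde O(\sqrt{S^2AH^4K}).$$
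The failure events contribute $O(1)$ to the expectations. Adding the last two bounds proves the theorem. ∎
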